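\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\FU}{\mathcal{F}_U}
\newcommand{\FV}{\mathcal{F}_{\mathcal{V}}}
\newcommand{\FVb}{\bar{\mathcal{F}}_{\mathcal{V}}}
\newcommand{\Proj}{\operatorname{Proj}}

\begin{document}

\title{Latent Structural Categorical Matrix Completion:\\ Global Iteration Bounds, Oscillation and Uncomputable Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Categorical matrices with few latent groups can be completed by TRC, an alternating method of Zhang and Lin. Their convergence theorem states that the iterates tend to a blockwise minimum point, and gives no rate. We prove that, for all data and all starting points, every iterate is an $\eta$-approximate blockwise minimum point, apart from a number of exceptions that is polynomial in the dimensions and logarithmic in $1/\eta$. The representatives follow a path of polynomial length and converge linearly, with a sharp asymptotic factor. We also show that two stronger conclusions are impossible. First, the assignments can oscillate forever, so the original theorem fails as stated. Occasional exact updates remove the oscillation and give termination in polynomially many iterations. Second, TRC can simulate a counter machine using two categories and a fixed number of groups, so no computable function bounds the time it needs to approach its limit.
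\end{abstract}

\section{Introduction}
Categorical matrix completion asks for the missing entries of an $n\times m$ matrix $R$ whose entries are labels from $l$ unordered categories and are observed on an index set $\Omega$. In viral quasispecies reconstruction, for instance, the rows are sequencing reads and each read comes from one of $k$ strains. After one-hot encoding of $R$ as a tensor $\cR$, a natural model is
\begin{equation}\label{P1}
\min_{U\in\FU,\ \cV\in\FVb}\ \Big\{f(U,\cV):=\frac12\|P_\Omega(\cR-U\cV)\|^2\Big\},\tag{P1}
\end{equation}
where $U$ assigns each row to a group and $\cV$ holds a distribution over the labels for each group and column. Zhang and Lin \cite{ZL} solve \eqref{P1} by TRC, the inner loop of their LCMC framework. It fills in the missing entries from the current model, averages within groups, and reassigns the rows. Their Theorem~1 states that (i) the objective satisfies a descent inequality, and (ii) the sequence $(U^t,\cV^t)$ converges to a blockwise minimum point.

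One line of related work concerns complete data, for which TRC is Lloyd's $k$-means method and terminates finitely \cite{SI}. Its running time can be exponential \cite{Va} and its outcome is PSPACE-complete to predict \cite{RW}, but Har-Peled and Sadri \cite{HS} proved polynomial bounds for data on a small integer grid. For incomplete data, the same imputation step appears in $k$-POD \cite{CCB}, together with a proof of monotonicity, and Lithio and Maitra \cite{LM} minimize the same objective without imputation. Recent work \cite{Gu,Ev} treats statistical questions under random missingness. Another line applies general nonconvex analysis. Sublinear bounds are known for gradient versions of Lloyd's method \cite{DCWY}. The Kurdyka--{\L}ojasiewicz approach \cite{ABRS,LP} covers minima of finitely many quadratics and yields local linear rates for suitable descent methods, with constants that depend on the limit.

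These results do not give a global bound for TRC that is logarithmic in the accuracy. The difficulty is that imputation moves a representative only part of the way to its group mean. The iterates therefore leave every finite grid, a reassignment may gain arbitrarily little, and an assignment may recur. We keep the idea, used in \cite{HS}, that distinct means of integer data are well separated. We apply it to the points toward which the iterates move, one fiber at a time.

Our contributions are the following.
\begin{itemize}
\item We give a quantitative replacement for \cite[Theorem~1]{ZL} that needs no assumption on the data, the starting point or the ties (Theorem~\ref{thm:main}). For $k\le n$ and $\eta\le1/2$, only $O(n^4m\log(nm/\eta))$ iterates of the whole infinite run fail to be $\eta$-blockwise minimum points. The representatives converge, and the objective error eventually contracts by the sharp factor $(1-1/n)^2$.
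\item We show that the assignments need not converge, even from the spectral initialization of \cite{ZL} (Theorem~\ref{thm:cycle}). This disproves \cite[Theorem~1(ii)]{ZL} as stated. A small change to TRC makes the entire sequence constant after polynomially many iterations (Theorem~\ref{thm:finite}).
\item We prove that the \emph{time} of the last exceptional iterate, unlike the \emph{number} of such iterates, cannot be controlled. It is undecidable whether TRC attains the optimal value in the limit, and there is no computable rate of convergence (Theorem~\ref{thm:undec}).
\end{itemize}

Section~\ref{sec:form} describes TRC fiber by fiber, and Section~\ref{sec:conv} proves the convergence theorem. Section~\ref{sec:osc} gives the counterexample and its remedy. Section~\ref{sec:undec} establishes uncomputability, and Section~\ref{sec:concl} lists some open questions.

\section{Problem formulation}\label{sec:form}
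\subsection{Notations}
We follow the notation of \cite{ZL}. Write $[n]=\{1,\dots,n\}$ and assume $\Omega\ne\emptyset$. For $(i,j)\in\Omega$, the fiber $\cR_{ij:}\in\{0,1\}^l$ is the unit vector of the label $R_{ij}$. A missing entry is written $\perp$ and has the zero fiber, and $P_\Omega$ sets all fibers outside $\Omega$ to zero. Norms are Euclidean. The set $\FU$ consists of the $n\times k$ matrices with one-hot rows. The sets $\FV$ and $\FVb$ consist of the $k\times m\times l$ tensors whose fibers $\cV_{pj:}$ are one-hot vectors and probability vectors, respectively. The rounding $\Proj$ replaces each fiber by the unit vector at its largest entry, with ties resolved by the smallest index.

The \emph{cost} of row $i$ in group $p$ is $\frac12\sum_{j:(i,j)\in\Omega}\|\cR_{ij:}-\cV_{pj:}\|^2$. Each observed entry costs at most $1$, so $0\le f\le|\Omega|$. We let $c\le n$ be the largest number of observed entries in a column.

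\subsection{Fiberwise representation of TRC}
Given $\cV^t\in\FVb$, TRC lets $U^t$ assign each row to a group of least cost, with ties resolved by the smallest index. It then forms $P_\Omega(\cR)+P_{\Omega^c}(U^t\cV^t)$ and lets $\cV^{t+1}_{p::}$ be the mean of its slices over group $p$. Empty groups keep their representatives. The \emph{spectral initialization} of \cite{ZL} reshapes the $k$ leading right singular vectors of the $n\times ml$ matricization of $\cR$ and applies $\Proj$. As in \cite[Theorem~1]{ZL}, we study the infinite sequence in exact arithmetic. We write $f_t=f(U^t,\cV^t)$.

Let $N_p^t$ be the size of group $p$ under $U^t$, and let $\nu^t_{pj}\le c$ be the number of its rows that observe column $j$. The fiber $(p,j)$ is \emph{active} at time $t$ if $\nu_{pj}^t>0$. Its \emph{target} $\mu_{pj}^t$ is then the mean of these $\nu_{pj}^t$ observations, and we put $r_{pj}^t=\|\cV^t_{pj:}-\mu_{pj}^t\|$. Inactive fibers do not move, and active ones satisfy
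\begin{equation}\label{eq:update}
\cV^{t+1}_{pj:}=\cV^t_{pj:}+\alpha_{pj}^t(\mu_{pj}^t-\cV^t_{pj:}),
\end{equation}
where $\alpha_{pj}^t=\nu_{pj}^t/N_p^t$. Until the end of Section~\ref{sec:conv} we allow, more generally, any $\cV^0\in\FVb$, any step sizes $\alpha_{pj}^t\in[\nu_{pj}^t/n,1]$, and any resolution of ties in $U^t$. Sums over $(p,j)$ run over active fibers, and indices are omitted when they are clear.

\begin{proposition}\label{prop:descent}
Let $\delta_t=f_t-\min_{\cV\in\FVb}f(U^t,\cV)$ and $d_{pj}^t=\frac12\nu\alpha(2-\alpha)r^2$. Then
\begin{equation}\label{eq:descent}
\delta_t=\frac12\sum_{p,j}\nu r^2,\qquad
f_t-f_{t+1}\ge\sum_{p,j}d^t_{pj},\qquad
d^t_{pj}\ge\frac{\nu r}{2}\|\cV^{t+1}_{pj:}-\cV^t_{pj:}\|\ge\frac{(\nu r)^2}{2n}.
\end{equation}
In particular, $f_t$ is non-increasing with some limit $f^*$, and $\sum_t\sum_{p,j}d_{pj}^t\le f_0$.
\end{proposition}
\begin{proof}
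Expanding the squares around the targets, which are probability vectors, gives
\begin{equation}\label{eq:expand}
f(U^t,\cV)=\min_{\mathcal W\in\FVb}f(U^t,\mathcal W)+\frac12\sum_{p,j}\nu_{pj}^t\|\cV_{pj:}-\mu_{pj}^t\|^2 .
\end{equation}
This proves the first relation. The update \eqref{eq:update} multiplies the distance to the target by $1-\alpha$, so $f_t-f(U^t,\cV^{t+1})=\sum d^t_{pj}$, and reassignment does not increase $f$. Finally, $2-\alpha\ge1$ and the fiber moves by $\alpha r\ge\nu r/n$.
\end{proof}

\section{TRC: Global iteration bounds}\label{sec:conv}
We first bound how often the targets change, and then deduce the convergence theorem.

\subsection{Epochs of a fiber}
List the active times of a fiber in increasing order, and cut the list into maximal runs with a common target. We call these runs \emph{epochs}. During an epoch $E$ the fiber moves monotonically along a segment toward the target. Let $b(E)\in[c]$ be the least value of $\nu$ on $E$.

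An active triple $(t,p,j)$ is \emph{large} if $\nu r\ge1/(\sqrt2c)$. An epoch is \emph{final} if no other epoch of the same fiber follows it. A non-final epoch has \emph{type A} if all its triples are large, and \emph{type B} otherwise.

\begin{proposition}\label{prop:epochs}
There are at most $4nc^2f_0$ large triples, and
\begin{equation}\label{eq:typeB}
\sum_{E\text{ of type B}}b(E)^{-2}\le4nf_0 .
\end{equation}
The total number of epochs is at most $Q:=km+8nc^2f_0$.
\end{proposition}
\begin{proof}
By \eqref{eq:descent}, a large triple has $d\ge1/(4nc^2)$, which gives the first claim.

Let $E$ be a type B epoch of the fiber $(p,j)$, with target $\mu$ and $b=b(E)$. Let $t'$ be the first time of the next epoch, and let $\mu'\neq\mu$, $\nu'$ and $r'$ refer to that time. Some triple of $E$ is not large, and the distance to $\mu$ does not increase between that time and $t'$. Hence $\|\cV^{t'}_{pj:}-\mu\|<1/(\sqrt2bc)$. Both $b\mu$ and $\nu'\mu'$ are integer vectors. Thus $b\nu'(\mu'-\mu)$ is a nonzero integer vector whose entries sum to zero, and its norm is at least $\sqrt2$. Since $\nu'\le c$,
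\[
\nu'r'\ge\nu'\|\mu'-\mu\|-\nu'\|\cV^{t'}_{pj:}-\mu\|\ge\frac{\sqrt2}{b}-\frac1{\sqrt2b}=\frac1{\sqrt2b}.
\]
Therefore $d^{t'}_{pj}\ge1/(4nb^2)$. Different epochs give different triples $(t',p,j)$, and summation proves \eqref{eq:typeB}.

There are at most $km$ final epochs. The first claim bounds the number of type A epochs by $4nc^2f_0$, and \eqref{eq:typeB} with $b(E)\le c$ gives the same bound for type B.
\end{proof}

\subsection{Convergence analysis}
\begin{definition}[$\eta$-blockwise minimum point]
For $\eta\ge0$, a pair $(U,\cV)\in\FU\times\FVb$ is an $\eta$-blockwise minimum point of \eqref{P1} if $U$ minimizes $f(\cdot,\cV)$ over $\FU$ and $f(U,\cV)\le f(U,\mathcal W)+\eta$ for all $\mathcal W\in\FVb$. For $\eta=0$ this is a blockwise minimum point in the sense of \cite{ZL}.
\end{definition}

The iterate $(U^t,\cV^t)$ has this property exactly when $\delta_t\le\eta$.

\begin{theorem}\label{thm:main}
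Let $\{(U^t,\cV^t)\}$ be generated by TRC from any $\cV^0\in\FVb$, with ties in the assignments resolved arbitrarily. Recall that $f_0\le|\Omega|$ and $c\le n$.
\begin{itemize}
\item[(i)] For $0<\eta\le|\Omega|$, the number of $t\ge0$ for which $(U^t,\cV^t)$ is not an $\eta$-blockwise minimum point is at most
\begin{equation}\label{eq:count}
n\,(km+8ncf_0)\Big(1+\frac12\log\frac{|\Omega|}{\eta}\Big).
\end{equation}
\item[(ii)] We have $\sum_{t\ge0}\|\cV^{t+1}-\cV^t\|\le km+6nf_0$, so $\cV^t$ converges to some $\cV^*\in\FVb$. The rounded tensor $\Proj(\cV^t)$ changes at most $(l-1)Q$ times.
\item[(iii)] There is $T$ such that, for every $t\ge T$, the pair $(U^t,\cV^*)$ is a blockwise minimum point of value $f^*$, and
\[
f_{t+1}-f^*\le\Big(1-\frac1n\Big)^2(f_t-f^*),\qquad
\max_{p\in[k],\,j\in[m]}\|\cV^t_{pj:}-\cV^*_{pj:}\|^2\le2(f_t-f^*).
\]
If each row has a unique group of least cost at $\cV^*$, then $U^t$ is constant for $t\ge T$.
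\end{itemize}
\end{theorem}
\begin{proof}
(i): Put $\ell=1+\frac12\log(|\Omega|/\eta)$, and call an active triple \emph{bad} if $r^2>2\eta/|\Omega|$. Since $\sum_{p,j}\nu_{pj}^t=|\Omega|$, every time with $\delta_t>\eta$ has a bad triple. At the $(i+1)$-st time of an epoch with $b=b(E)$, we have $r\le\sqrt2\,e^{-ib/n}$. The epoch therefore contains at most
\[
1+\frac n{2b}\log\frac{|\Omega|}{\eta}\le\frac{n\ell}b
\]
bad triples. The final epochs contain at most $kmn\ell$ in total. By \eqref{eq:typeB} and $1/b\le c/b^2$, the type B epochs contain at most $4n^2cf_0\ell$. The type A epochs contain at most $4nc^2f_0\le4n^2cf_0\ell$ triples of any kind. The sum of the three bounds is \eqref{eq:count}.

(ii): At a large triple the fiber moves by at most $2\sqrt2\,c\,d^t_{pj}$, by \eqref{eq:descent}. These moves add up to at most $2\sqrt2\,cf_0$. Any other triple lies in a final or type B epoch $E$. From the first such triple to the end of $E$, the fiber travels at most its current distance to the target, which is less than $1/(\sqrt2\,c\,b(E))\le1/(\sqrt2\,b(E)^2)$. By \eqref{eq:typeB}, all fibers together travel at most
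\[
2\sqrt2\,cf_0+2\sqrt2\,nf_0+km\le km+6nf_0 .
\]
The vectors that round to a given label form a convex set. The rounded label of a fiber thus changes at most $l-1$ times per epoch.

(iii): There are finitely many epochs and finitely many assignments. We can therefore choose $T$ so that, for $t\ge T$, every active fiber is in an infinite final epoch and the value of $U^t$ recurs infinitely often. In an infinite epoch, the distance to the target shrinks by a factor at most $1-1/n$ at each active time. Hence $\mu_{pj}^t=\cV^*_{pj:}$ for all active triples with $t\ge T$. By \eqref{eq:expand}, $\cV^*$ minimizes $f(U^t,\cdot)$.

Fix $t\ge T$ and let $s\to\infty$ through times with $U^s=U^t$. From $f_s=f(U^t,\cV^s)\le f(U,\cV^s)$ we obtain $f^*=f(U^t,\cV^*)\le f(U,\cV^*)$ for all $U\in\FU$. This proves blockwise minimality and the last assertion. It also gives $\delta_t=f_t-f^*$, and so
\[
f_{t+1}-f^*\le f(U^t,\cV^{t+1})-f^*=\frac12\sum_{p,j}\nu(1-\alpha)^2r^2\le\Big(1-\frac1n\Big)^2(f_t-f^*).
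\]
A fiber that is inactive at all times $s\ge t$ already equals its limit. For any other fiber, let $s\ge t$ be its next active time. Then $\|\cV^t_{pj:}-\cV^*_{pj:}\|^2=(r_{pj}^s)^2\le2\delta_s\le2(f_t-f^*)$.
\end{proof}

\begin{remark}
The stopping test of \cite{ZL} with tolerance $\eta$ is met once $\|\cV^{t+1}-\cV^t\|\le\eta$. Since $\|\cV^{t+1}-\cV^t\|^2\le2\delta_t$, the number of iterations is at most one plus \eqref{eq:count} evaluated at $\eta^2/2$.

The factor in (iii) and the logarithm in (i) are sharp. Take $n\ge2$, $k=1$ and $m=l=2$. Let all rows observe the first column and only one row observe the second, always with label $1$. Starting from the labels $(1,2)$ gives $f_t=\delta_t=(1-1/n)^{2t}$. We do not claim that the polynomial factor in \eqref{eq:count} is optimal.
\end{remark}

\section{Enhanced TRC: Addressing oscillating assignments}\label{sec:osc}
Theorem~\ref{thm:main} gives convergence of $U^t$ only when there are no ties at the limit. We show that this condition cannot be dropped, and then modify TRC so that it is not needed.

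\subsection{A counterexample with spectral initialization}
\begin{theorem}\label{thm:cycle}
Let $k=l=2$ and
\[
R=\left(\begin{array}{cccc|cccc}
1&1&2&2&1&2&1&2\\
1&1&2&2&2&1&2&1\\
1&1&2&2&\perp&\perp&\perp&\perp\\ \hline
2&2&1&1&1&2&1&2\\
2&2&1&1&2&1&2&1\\
2&2&1&1&\perp&\perp&\perp&\perp\\ \hline
\perp&\perp&\perp&\perp&1&2&\perp&\perp\\
\perp&\perp&\perp&\perp&2&1&\perp&\perp\\
\perp&\perp&\perp&\perp&\perp&\perp&1&2\\
\perp&\perp&\perp&\perp&\perp&\perp&2&1
\end{array}\right).
\]
For every choice of signs of the singular vectors, TRC with the spectral initialization puts the last four rows in group $1$ at all even times and in group $2$ at all odd times. Neither $U^t$ nor the completion $U^t\Proj(\cV^t)$ converges.
\end{theorem}
\begin{proof}
Let $X\in\{0,1\}^{10\times16}$ be the matricization and $G=X^\top X$. Let $a$ and $a'$ be the indicator vectors of the eight coordinates belonging to the first four and the last four columns. Put $w=(X_{3:}-X_{6:})^\top$ and $w'=(X_{1:}-X_{2:})^\top$. Direct multiplication gives
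\[
Ga=12a+8a',\qquad Ga'=8a+10a',\qquad Gw=12w,\qquad Gw'=10w'.
\]
This accounts for the eigenvalues $11\pm\sqrt{65}$, $12$ and $10$. Since $\operatorname{tr}G=48$, the others are nonnegative with sum $4$. The two leading eigenvalues $11+\sqrt{65}$ and $12$ are thus simple. The first eigenvector lies in the span of $a$ and $a'$, so it rounds to label $1$ in every column. The second is proportional to $\pm w$, and rounds to $(1,1,2,2,1,1,1,1)$ or $(2,2,1,1,1,1,1,1)$. The two cases are symmetric, and we treat the first.

We claim that at all times rows $1$--$3$ are in group $2$ and rows $4$--$6$ are in group $1$, and that the last four fibers of group $p$ all equal $(\frac12+\epsilon_p,\frac12-\epsilon_p)$ for some $\epsilon_p\in(0,\frac12]$. We argue by induction, starting from $\epsilon_1=\epsilon_2=\frac12$.

As long as the claim holds, group $2$ keeps the labels $(1,1,2,2)$ on the first four columns, and group $1$ keeps label $1$ on columns $3$ and $4$. On the first four columns, each of rows $1$--$6$ therefore prefers its stated group by at least $2$. On the last four columns it costs either $0$ in both groups or $1+4\epsilon_p^2\in[1,2]$ in group $p$. So it joins its stated group.

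Each of rows $7$--$10$ costs $\frac12+2\epsilon_p^2$ in group $p$. These rows all join group $1$ if $\epsilon_1\le\epsilon_2$, and group $2$ otherwise. The targets on the last four columns are then $(\frac12,\frac12)$ in both groups. The group containing rows $7$--$10$ has $N=7$ and $\nu=4$, so its $\epsilon_p$ is multiplied by $3/7$. The other has $N=3$ and $\nu=2$, so its $\epsilon_p$ is multiplied by $1/3$. This proves the claim.

It follows that $\epsilon_1/\epsilon_2$ alternates between $1$ and $9/7$, which gives the stated assignments. On the first four columns, the representatives converge to $(2,2,1,1)$ and $(1,1,2,2)$. The completed entries of rows $7$--$10$ thus alternate as well.
\end{proof}

\begin{remark}
The proof of \cite[Theorem~1(ii)]{ZL} infers convergence of the assignments from the fact that $U^t$ is a function of $\cV^t$. That function is discontinuous at ties. The proof also passes from convergence of every shift of one subsequence to convergence of the whole sequence, which is not valid in general. Theorem~\ref{thm:main}(ii) supplies a proof for $\cV^t$.
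\end{remark}

\begin{remark}
No rule for resolving ties prevents oscillation. Take the eight rows
\[
(1,1,1)\text{ twice},\quad(1,\perp,\perp),\quad(2,1,1)\text{ twice},\quad(2,\perp,\perp),\quad(\perp,1,\perp),\quad(\perp,\perp,1),
\]
and put $y_{pj}=\cV_{pj2}$. Start in the open set where $y_{11}<0.1$, $y_{21}>0.9$ and $0<\frac56y_{2j}<y_{1j}<y_{2j}<\frac12$ for $j=2,3$. The first three rows stay in group $1$ and the next three in group $2$, since $0.9^2-0.1^2>2\cdot\frac14$. For $j=2,3$, the value $y_{pj}$ is multiplied by $2/5$ in the group containing the last two rows, and by $1/3$ in the other. Thus $y_{1j}/y_{2j}$ alternates between the intervals $(\frac56,1)$ and $(1,\frac65)$. The last two rows switch at every step, and no tie ever occurs.
\end{remark}

\subsection{Periodic exact updates}
Fix an integer $S\ge1$. \emph{Enhanced TRC} uses $\alpha_{pj}^t=1$ in \eqref{eq:update} when $S$ divides $t$, and agrees with TRC otherwise. The order of the work per iteration is unchanged.

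\begin{theorem}\label{thm:finite}
From any $\cV^0\in\FVb$, the sequence $(U^t,\cV^t)$ of enhanced TRC is constant for $t\ge SQ$, and its final value is a blockwise minimum point of \eqref{P1}.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:epochs} covers these step sizes. If $S$ divides $t$ and $\delta_t>0$, then some fiber that was away from its target lands on it, and remains there for the rest of the epoch. This happens at most once per epoch, so $\delta_t=0$ for some $t\le SQ$. That iterate is a blockwise minimum point. It satisfies $\cV^{t+1}=\cV^t$, and hence $U^{t+1}=U^t$ and $\delta_{t+1}=0$.
\end{proof}

\section{Uncomputability of the limit}\label{sec:undec}
Theorem~\ref{thm:main} counts the exceptional iterates but does not bound $T$. A bound on the number of fluctuations is in general weaker than a rate of convergence \cite{AR}. We now show that the gap is real for TRC. Throughout this section $l=2$, so an observed label $1$ costs $y^2$ against the fiber $(1-y,y)$.

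\subsection{Tensor representation of team systems}
In Theorem~\ref{thm:cycle}, four rows move together and slow down the group that they join. We turn this effect into a general construction.

A \emph{team system} has finitely many groups, variables and teams. Each variable $v$ belongs to one group and has a rational weight $w_v>0$. Each team $u$ has a rational mass $\beta_u>0$, a nonempty set of admissible groups, and a rational \emph{miss rate} $\theta_{uv}\in[0,1]$ for each variable of an admissible group. Each group has an \emph{anchor}, which is a team admissible only there. All variables start at $y_v=1$. In each step, every team $u$ joins an admissible group $p$ that minimizes
\begin{equation}\label{eq:teamcost}
\sum_{v\text{ of group }p}(1-\theta_{uv})\,w_v\,y_v^2,
\end{equation}
with ties resolved by the smallest index. Then each $y_v$ is multiplied by the mass-weighted mean of $\theta_{uv}$ over the teams in its group.

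\begin{proposition}\label{prop:teams}
From a team system one can compute data $R$ and a point $\cV^0\in\FV$ for which TRC reproduces the system, with a block of rows for each team and a block of columns for each variable.
\end{proposition}
\begin{proof}
Let $D$ be a common denominator of all parameters, and set $\theta_{uv}=1$ where it is undefined. Give $u$ a block of $D^2\beta_u$ rows and $v$ a block of $D^2w_v$ columns. The $i$-th row of $u$ misses the $j$-th column of $v$ if $(i+j)\bmod D<D\theta_{uv}$, and has label $1$ there otherwise. Both block sizes are multiples of $D$. Within this submatrix, every row and every column therefore has exactly the fraction $\theta_{uv}$ of its entries missing. On the columns of $v$, let $\cV^0$ have label $2$ in the group of $v$ and label $1$ in all other groups.

Let $m_0$ be the number of columns defined so far. For each team add $18m_0$ \emph{gate columns}, observed only by that team and with label $1$. On them let $\cV^0$ have label $1$ in the admissible groups and label $2$ in the others. By induction, no row enters an inadmissible group and no gate fiber moves. This remains true if $16m_0$ arbitrary columns are added, as they will be below.

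Again by induction, the fibers on the columns of $v$ are $(1-y_v,y_v)$ in the group of $v$ and $(1,0)$ elsewhere. Indeed, the cost of any row of $u$ in an admissible group is then $D^2$ times \eqref{eq:teamcost}. The update \eqref{eq:update} multiplies $y_v$ by the fraction of the rows of the group that miss the column, which is the required mean.
\end{proof}

\subsection{Reduction to the spectral initialization}
\begin{proposition}\label{prop:svd}
Given $R$ and $\cV^0\in\FV$ with $k$ groups, one can compute a larger matrix with the following property. For a suitable choice of signs of the singular vectors, spectrally initialized TRC with groups $0,\dots,k$ keeps all new rows in group $0$, and reproduces the given run on the old rows and columns in groups $1,\dots,k$.
\end{proposition}
\begin{proof}
Append $m+1$ \emph{barrier columns} on which the old rows and $\cV^0$ have label $1$. Then append blocks $B_0,\dots,B_k$ of $L>2m+1$ columns each, unobserved by the old rows. For $0\le p\le k$, define a row $\rho_p$ that has label $1$ on $B_p\cup\dots\cup B_k$ and misses the other blocks. On the first $2m+1$ columns, $\rho_0$ has label $2$, and $\rho_p$ for $p\ge1$ has the labels opposite to those of $\cV^0_{p::}$. We identify each $\rho_p$ with its one-hot encoding.

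Let $g_0=\rho_0,g_1,\dots,g_k$ be the unnormalized Gram--Schmidt vectors. As $L\to\infty$, we have $\langle\rho_p,\rho_q\rangle/L\to k+1-\max\{p,q\}$. The limit matrix is nonsingular, so the Gram--Schmidt coefficients converge. This gives, entrywise,
\[
g_p=\rho_p-\frac{k+1-p}{k+2-p}\,\rho_{p-1}+o(1),\qquad p\in[k].
\]
The fraction is less than $1$. For a sufficiently large fixed $L$, the vector $-g_p$ therefore rounds without ties to $\cV^0_{p::}$ on the first $2m+1$ columns, and to label $2$ on $B_k$. Also, $g_0$ rounds without ties to $\rho_0$.

Add $M^{k+1-p}$ copies of each $\rho_p$, and let $X$ be the new matricization. For each $p$, the matrix $X^\top X$ is the sum of $\sum_{q\le p}M^{k+1-q}\rho_q\rho_q^\top$ and a matrix of norm $O(M^{k-p})$. The first term has rank $p+1$, and its nonzero eigenvalues are at least a positive constant times $M^{k+1-p}$. As $M\to\infty$, the leading $p+1$ eigenvalues are thus separated from the rest, and their invariant subspace tends to the span of $\rho_0,\dots,\rho_p$. With suitable signs, the leading singular vectors tend to the directions $g_0,-g_1,\dots,-g_k$. For large $M$ they have the roundings just described. These conditions are strict inequalities between algebraic numbers, so $L$ and $M$ can be found by search.

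We now use induction on $t$. Group $0$ keeps label $1$ on all blocks $B_p$ and label $2$ on the barrier columns. The other groups keep label $2$ on $B_k$ and label $1$ on the barrier columns. A new row then costs at most $2m+1$ in group $0$ and at least $L$ elsewhere. An old row costs at least $m+1$ in group $0$, and has its original cost, at most $m$, in the other groups. The assignments are therefore as claimed, and the update preserves the listed labels and reproduces the given run.
\end{proof}

\subsection{Simulation of counter machines}
A two-counter program acts on $n_1,n_2\in\{0,1,\dots\}$. Each instruction either increments a counter and jumps, or tests a counter, or is the unique halt instruction. A test jumps to one instruction if the counter is zero, and otherwise decrements it and jumps to another. By Minsky's theorem \cite[Ch.~14]{Mi}, there is a fixed program for which the set of initial counter values leading to a halt is undecidable. We fix such a program, which starts at a non-halting instruction. By alternating between two copies of the non-halting instructions, we may assume that no instruction jumps to itself.

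Simulating machines by piecewise affine maps is a classical technique \cite{KCG}. The encoding below, in which the smallest coordinate of a vector selects a fixed vector to be added, follows the Waterfall Model \cite{Wa}. Our task is to realize it by TRC.

\begin{theorem}\label{thm:undec}
There is an absolute constant $k_0$ such that the following hold for $l=2$ and $k=k_0$.
\begin{itemize}
\item[(i)] No algorithm, given $\cV^0\in\FV$ and data for which \eqref{P1} has optimal value $0$, distinguishes the runs of TRC with $f^*=0$ from those with $f^*\ge9$.
\item[(ii)] There is no computable function $\Psi$ such that every run from a point of $\FV$ satisfies $f_t-f^*\le1$ for $t\ge\Psi(n,m)$. The same holds for the inequality $\|\cV^t-\cV^*\|\le1/8$.
\end{itemize}
For $k=k_0+1$, part (ii) holds already for the class of spectrally initialized runs with arbitrary signs of the singular vectors.
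\end{theorem}
\begin{proof}
\emph{Step 1: Encoding the machine.} Give each test a zero branch and a positive branch, and every other instruction one branch. Number the branches $1,\dots,K$, and let $h$ be the halting branch. Encode a configuration by the nonnegative vector $\gamma\in\mathbb Z^K$ with
\[
\gamma_q=2\cdot\mathbf 1_{\{q\text{ is not a branch of the current instruction}\}}+
\begin{cases}2n_i,&q\text{ is the zero branch of a test of }n_i,\\1,&\text{otherwise.}\end{cases}
\]
The branch $p$ to be executed is the unique minimizer of $\gamma$, and $\gamma_p\le1$. Executing $p\ne h$ adds to $\gamma$ a vector $(A_{pq})_q$ that depends only on $p$, with $A_{pp}=2$ and $|A_{pq}|\le4$. Let $\gamma^s$ be the vector after $s$ machine steps.

\emph{Step 2: The team system.} The function $\varphi(\beta)=\frac34\cdot\frac{3+\beta}{4+\beta}$ increases from $\varphi(0)=\frac9{16}$. Choose rationals $\Lambda$ and $\kappa>1$ with
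\[
\tfrac9{16}<\Lambda\kappa^{-4}<\Lambda\kappa^4<\min\{\tfrac47,\varphi(1/K)\}.
\]
In particular $\kappa^8<64/63$. For $p\ne h$ and $q\in[K]\setminus\{p\}$, define rationals $\beta_{pq}$, $\tau$ and $\tau_\star$ by
\begin{equation}\label{eq:params}
\varphi(\beta_{pq})=\Lambda\kappa^{A_{pq}},\qquad
\frac23\cdot\frac{3+4\tau}8=\Lambda\kappa^2,\qquad
\frac23\cdot\frac{2+4\tau_\star}7=\Lambda .
\end{equation}
Then $0<\beta_{pq}<1/K$ and $\tau,\tau_\star\in(\frac{15}{16},1)$.

The groups are $1,\dots,K$, a parking group $\star$ and a sink $\circ$, so $k_0=K+2$. Put $\beta_{p\circ}=1-\sum_{q\in[K]\setminus\{p\}}\beta_{pq}>0$ for $p\ne h$, and $\beta_{h\circ}=1$. For each defined $\beta_{pq}$ there is a team called the \emph{wire} $(p,q)$, whose \emph{home} is $p$. The wires with a given home have total mass $1$. Each group $q$ has two variables, with values $x_q$ and $z_q$. The teams are as follows.
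\begin{center}
\begin{tabular}{l|c|c|c|c}
team&mass&admissible&miss rate on $x$&miss rate on $z$\\ \hline
anchor of $p\in[K]$&$3$&$p$&$2/3$&$1/10$\\
anchor of $p\in\{\star,\circ\}$&$3$&$p$&$2/3$&$1/5$\\
wire $(p,q)$&$\beta_{pq}$&$p,\ q$&$1$&$1/2$ in $p$; $1/5$ in $q$\\
token&$4$&$[K]\cup\{\star\}$&$\tau$ in $[K]$; $\tau_\star$ in $\star$&$3/5$ in $[K]$; $1/5$ in $\star$
\end{tabular}
\end{center}
The weights of $x_q$ for $q\in[K]$, of $x_\star$ and of $z_\star$ are $\kappa^{2\gamma_q^0}/(1-\tau)$, $\kappa^4/(1-\tau_\star)$ and $1/2$. All other weights are $1$. A group in $[K]$ has the following multipliers.
\begin{center}
\begin{tabular}{l|c|c}
teams present&$x$&$z$\\ \hline
anchor and own wires&$3/4$&$1/5$\\
anchor, own wires and token&$(3+4\tau)/8$&$2/5$\\
anchor, own wires and a visiting wire of mass $\beta$&$(3+\beta)/(4+\beta)$&$1/5$\\
anchor alone&$2/3$&$1/10$
\end{tabular}
\end{center}
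The multiplier of $x_\star$ is $(2+4\tau_\star)/7$ with the token and $2/3$ without it. The multipliers of $z_\star$ and $z_\circ$ are always $1/5$.

\emph{Step 3: Two iterations perform one machine step.} We claim that, as long as $\gamma^s$ is defined, at time $2s$ all $z_q$ are equal and
\begin{equation}\label{eq:inv}
x_\star=\Lambda^s,\qquad x_q=\Lambda^s\kappa^{\gamma_q^s-\gamma_q^0}\quad(q\in[K]).
\end{equation}
This holds for $s=0$. Assume it for $s$, and let $p$ minimize $\gamma^s$.

At time $2s$, write $z$ for the common value of the $z_q$. A wire costs $\frac12z^2$ at home and $\frac45z^2$ away, so all wires are at home. The token costs $\Lambda^{2s}\kappa^{2\gamma^s_q}+\frac25z^2$ in $q\in[K]$, and $\Lambda^{2s}\kappa^4+\frac25z^2$ in $\star$. Since $\gamma_p^s\le1$, it joins $p$.

At time $2s+1$, all $z_q$ with $q\ne p$ have a common value $z'$, and $z_p=2z'$. The wires with home $p$ now cost $2z'^2$ there and $\frac45z'^2$ away, so they leave. All other wires stay at home. The $x$-part of the token's cost is at least $\frac9{16}\Lambda^{2s}$ in each group of $[K]$, because $(3+4\tau)/8>3/4$ and $\gamma^s\ge0$. In $\star$ it is $\frac49\kappa^4\Lambda^{2s}$, which is smaller. The $z$-part is also least in $\star$. The token therefore joins $\star$.

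Suppose $p\ne h$. Over these two iterations every $z_q$ is multiplied by $1/25$. By \eqref{eq:params}, $x_\star$ is multiplied by $\Lambda$, $x_p$ by $\Lambda\kappa^2=\Lambda\kappa^{A_{pp}}$, and every other $x_q$ with $q\in[K]$ by $\varphi(\beta_{pq})=\Lambda\kappa^{A_{pq}}$. This proves the claim for $s+1$. In particular, the wire $(h,\circ)$ leaves home at some time if and only if the machine halts.

\emph{Step 4: Making the halt visible.} Realize the system by Proposition~\ref{prop:teams}, and add $16m_0$ \emph{trigger columns}. On them the anchor of $h$ has label $2$, the wire $(h,\circ)$ has label $1$, and all other entries are missing. Let $\cV^0$ have label $1$ on these columns, except that the sink has label $2$ on $9m_0$ of them. Since an anchor cannot move, the trigger columns enter only the choice of the wire $(h,\circ)$.

At time $0$ they favor its home, and group $h$ consists of its anchor and this wire. The trigger fibers of $h$ therefore become $(\frac14,\frac34)$ at time $1$. They keep this value, which is their target, while the wire stays at home. During that period the trigger columns cost each row of the wire $16m_0\cdot\frac9{16}=9m_0$ in $h$, and also $9m_0$ in the sink. Hence Step~3 remains valid up to and including the first departure of this wire.

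If the machine does not halt, then $f^*\ge9m_0\ge9$, and the trigger fibers of $h$ have the limit $(\frac14,\frac34)$.

If it halts, the wire moves to the sink and leaves the anchor alone in $h$. The trigger fibers of $h$ then become $(0,1)$. From that time on, each row of the wire costs at least $16m_0$ in $h$. It costs at most $9m_0+m_0$ in the sink, whose trigger fibers move only toward label $1$. So the wire never returns, and the trigger fibers of $h$ have the limit $(0,1)$. No group now contains two different labels in one column, so $\min_\cV f(U^t,\cV)=0$. Theorem~\ref{thm:main}(iii) gives $f^*=0$.

In both cases the optimal value of \eqref{P1} is $0$, since it suffices to separate this wire from the anchor of $h$. The construction is computable from the initial counter values, which proves (i).

\emph{Step 5: Rates.} The iterates are rational and can be computed exactly. The two possible limits of a trigger fiber are $\sqrt2/4>2\cdot\frac18$ apart. With either kind of bound $\Psi$, running TRC for $\Psi(n,m)$ iterations would thus decide halting. This proves (ii).

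For the last assertion, apply Proposition~\ref{prop:svd}. Group $0$ has fixed members, so its contribution to the objective is non-increasing. Both $f_t-f^*$ and $\|\cV^t-\cV^*\|$ are therefore at least as large in the enlarged run as in the original one. A computable bound for the enlarged run would again decide halting.
\end{proof}

\section{Conclusion}\label{sec:concl}
We have shown that the representatives of TRC always converge linearly, and that the number of iterates that are not $\eta$-blockwise minimum points is at most a polynomial times $\log(1/\eta)$ for small $\eta$. This guarantee cannot be upgraded to convergence of the assignments, nor to a computable rate of approach to the limit. Periodic exact updates remove both obstructions.

It remains open to find the best polynomial factor in \eqref{eq:count}. It would also be of interest to know whether Theorem~\ref{thm:undec} holds with two groups, and whether its spectral version holds under every fixed sign convention.

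\end{document}
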